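# DECAY THE LAYER THAT DRIFTS: BAYES-OPTIMAL PLASTICITY ALLOCATION FOR CONTINUAL LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Interventions against plasticity loss can work best when they are confined to one layer. We determine which layer to choose when the intervention is weight decay and a two-layer linear network tracks a drifting teacher on whitened inputs. Both layers follow clipped gradient descent with a common small learning rate. If only the layer that drifts in the teacher is decayed, at the rate of the drift, the long-run error tends to the Kalman error, the minimum over all learning algorithms. The undecayed layer learns the optimal matrix of step sizes for every drift covariance and noise level, without meta-gradients or task boundaries. Decaying the other layer is no better than tuning a single step size, which can cost a factor $\sqrt d$ in dimension $d$. Decaying both layers equally, or neither, is no better than predicting zero. We prove a similar separation under label permutations, and extend optimality to a class of correlated inputs and, for slow drift, to batch size one. The underlying pathwise inequality also gives a blockwise regret bound for factored heads of nonlinear networks.

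## 1 INTRODUCTION

A continual learner must keep adapting for as long as its environment changes. Neural networks often lose this ability (Dohare et al., 2024). Retaining it is partly a problem of allocation. Directions in which the target moves need large updates, while large updates elsewhere only fit noise.

Existing remedies include shrinking and perturbing the weights (Ash & Adams, 2020) and gating updates by a utility score, as in UPGD (Elsayed & Mahmood, 2024). Anonymous (2027) found that the location of the intervention matters. Gating only the output layer was best under label permutations, whereas gating only the hidden layers outperformed it under changes of dynamics. That work asks how plasticity should be allocated given the drift of the head and the representation. Its tracking bound involves unobserved transport costs and does not rank placements by prediction error.

We solve the placement problem for weight decay in two-layer linear networks. An intervention on the correct layer turns out to be sufficient for exact optimality, because backpropagation performs the remaining allocation in the other layer. Earlier methods for learning step sizes add a separate adaptation mechanism (Mehra, 1970; Sutton, 1992; Degris et al., 2024). The closest result for first-order network training assumes task boundaries, infinitely many tasks per update, and a task covariance that is isotropic on a subspace (Yüksel et al., 2024). We need none of these.

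**Contributions.** First, we show that the mean raw utility used by UPGD measures the error in the current step-size matrix (Proposition 3.1). Second, we prove the placement theorem (Theorem 3.2). To our knowledge, it is the first proof that backpropagation with a constant learning rate and weight decay learns a Bayes-optimal tracker. Third, we treat label permutations, correlated inputs, single examples, unknown drift rates, and arbitrary nonlinear features (Theorems 4.1, 4.2, and 5.1).

Proofs are in Appendix B, and Appendix C credits earlier results and techniques.

## 2 Background

We study the network $x\mapsto W\Phi x$, with head $W\in\mathbb R^{K\times p}$, representation $\Phi\in\mathbb R^{p\times d}$, and width $p\ge\max(K,d)$. We write $|\cdot|$ for the Frobenius norm and $\|\cdot\|$ for the operator norm.

At step $t$ the learner commits to $F_t=W_t\Phi_t$. It then receives inputs, the columns of $X_t$, and targets $Y_t=\Theta_tX_t+\sigma Z_t$. Here $\sigma>0$ and $Z_t$ is fresh standard Gaussian noise. Put $H_t=X_tX_t^\top$ and $y_t=Y_tX_t^\top$. The negative gradient of $\frac12|Y_t-FX_t|^2$ in $F$ is $y_t-FH_t$. Unless stated otherwise, batches are whitened, so that $H_t=I$.

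**Layer-Selective Decay.** For a learning rate $\eta$, let $R=\log(1/\eta)$, $\chi(A)=\min\{1,R/|A|\}$, and $\operatorname{clip}(A)=\chi(A)A$. The update is

$$
W_{t+1}=\alpha_W(W_t+\eta g_t\Phi_t^\top),\qquad
\Phi_{t+1}=\alpha_\Phi(\Phi_t+\eta W_t^\top g_t),\qquad
g_t=\operatorname{clip}(y_t-F_tH_t).\tag{1}
$$

We compare three placements.

- *Output-only decay* has $(\alpha_W,\alpha_\Phi)=(\alpha,1)$ with $\alpha\in(0,1)$.
- *Hidden-only decay* has $(\alpha_W,\alpha_\Phi)=(1,\alpha)$ with $\alpha\in(0,1)$.
- *Uniform decay* has $\alpha_W=\alpha_\Phi\in(0,1]$, which includes no decay.

In the first two, the initialization is fixed and arbitrary, except that the undecayed layer has full rank.

Decay is a natural simplification of utility gating. UPGD scales the gradient $\partial_i\ell$ by a decreasing function of a moving average that includes the current raw utility $-\theta_i\partial_i\ell$. Linearizing this function produces an update term proportional to $-(\partial_i\ell)^2\theta_i$, which decays the gated layer. This calculation only motivates our model. The theorems concern update (1).

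**Head and Representation Drift.** The teacher is $\Theta_t=W_t^*\Phi_t^*$. One factor is fixed and arbitrary. The entries of the other are independent, stationary, standard Gaussian AR(1) processes with correlation $\rho\in(0,1)$. Put $\kappa=\rho^{-2}-1$.

Under *head drift*, $W_t^*$ moves, and the rows of $\Theta_t$ are independent with covariance $\Sigma=\Phi^{*\top}\Phi^*$. Under *representation drift*, $\Phi_t^*$ moves, and the columns are independent with covariance $\Sigma=W^*W^{*\top}$. In either case $\Sigma$ can be any positive semidefinite matrix.

**Tracking Error.** We score predictions by the Huber loss associated with the clipping: $h(A)=|A|^2$ for $|A|\le R$, and $h(A)=2R|A|-R^2$ otherwise. It tends to squared error as $\eta\to0$. For nonnegative random variables $a_t$, define

$$
\overline{\operatorname{Av}}\,a_t=\limsup_{\eta\to0}\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E a_t,
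$$

and define $\underline{\operatorname{Av}}$ with two lower limits. The horizon tends to infinity first. The long-run errors are $\overline{\mathcal L}=\overline{\operatorname{Av}}\,h(\Theta_t-F_t)$ and $\underline{\mathcal L}=\underline{\operatorname{Av}}\,h(\Theta_t-F_t)$.

## 3 Theoretical Framework

Let $r(\lambda)$ be the nonnegative solution of the Riccati equation

$$
r=\frac{\rho^2\sigma^2r}{\sigma^2+r}+(1-\rho^2)\lambda.\tag{2}
$$

Let $\lambda_1,\dots,\lambda_{Kd}$ be the eigenvalues of the covariance of $\operatorname{vec}\Theta_t$, with mean $\bar\lambda$. Our benchmarks are

$$
\mathcal L^*=\sum_i r(\lambda_i)\ \le\ \mathcal L^{\rm sc}=Kd\,r(\bar\lambda)\ \le\ \mathcal L^0=Kd\,\bar\lambda.
$$

The first is the mean squared error of the Kalman filter, which knows the model and is optimal among all causal predictors. The second is the error of a one-layer model with the best scalar step size and decay factor. Indeed, the error of such a model depends only on $\bar\lambda$, and for isotropic drift the Kalman filter is such a model. The third is the error of predicting zero. Since $r$ is strictly concave, $\mathcal L^*<\mathcal L^{\rm sc}$ unless $\Sigma$ is a multiple of the identity.

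### 3.1 Utility and the Optimal Gain

A gradient step on the head changes $F$ by $g\Gamma$, where $\Gamma=\eta\Phi^\top\Phi$. The representation therefore acts as a matrix of step sizes, or *gain*. Under head drift, the Kalman gain is $\Gamma^*=r(\Sigma)(r(\Sigma)+\sigma^2I)^{-1}$.

Consider $\mathcal U=\mathbb E[W^\top g\,\Phi^\top]$. Its $j$th diagonal entry is the mean raw utility of the outgoing weights of unit $j$, summed over outputs.

**Proposition 3.1 (Utility as Gain Error).** *Under head drift, freeze $\Phi$ with $0\prec\Gamma\preceq I$, and train the head without clipping and with $\alpha_W=\rho$. In stationarity, let $V_\Gamma$ be the covariance of a row of $\Theta_t-F_t$, and let $\Gamma^+=(V_\Gamma+\sigma^2I)^{-1}V_\Gamma$. Then*

$$
\mathcal U=\eta K\,\Phi\,(V_\Gamma+\sigma^2I)(\Gamma^+-\Gamma)(\kappa I+\Gamma)^{-1}\Phi^\top.\tag{3}
$$

*In particular, $\mathcal U=0$ if and only if $\Gamma=\Gamma^*$.*

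The map $\Gamma\mapsto\Gamma^+$ is the Newton iteration of Hewer (1971) for the optimal gain. The mean gradient step on the representation is $\eta\,\mathbb E[W^\top g]$, so it carries the same signal.

**Takeaway 1.** Mean utility reports how far the current allocation of plasticity is from its Newton improvement, and backpropagation accumulates this signal in the representation.

### 3.2 Placement under Environmental Drift

Proposition 3.1 identifies a fixed point. Our main result describes the coupled stochastic dynamics globally.

**Theorem 3.2 (Placement Theorem).** *Fix any $\Sigma\succeq0$, $\sigma>0$, and $\rho\in(0,1)$.*

*(a) **Decay on the drifting layer.** Use output-only decay under head drift, or hidden-only decay under representation drift, with $\alpha=\rho$. Then*

$$\underline{\mathcal L}=\overline{\mathcal L}=\mathcal L^*.$$

*Under head drift, $\overline{\operatorname{Av}}\,\mathbf 1\{\|\eta\Phi_t^\top\Phi_t-\Gamma^*\|>\delta\}=0$ for every $\delta>0$. Under representation drift, the same holds for $\eta W_tW_t^\top$. If $\Sigma\succ0$, there is a constant $C$ such that, for all small $\eta$ and all $T$,*

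$$
\frac1T\sum_{t=1}^T\mathbb E\,h(\Theta_t-F_t)\le\mathcal L^*+C\Big(\eta^2R^4+\frac{R}{\eta^2T}\Big).\tag{4}
$$

*(b) **Decay on the other layer.** Use hidden-only decay under head drift, or output-only decay under representation drift, with any fixed $\alpha$. Then $\underline{\mathcal L}\ge\mathcal L^{\rm sc}$.*

*(c) **Uniform decay.** Under either drift, $\underline{\mathcal L}\ge\mathcal L^0$. Here the decay factor, width, and initialization may all depend on $\eta$.*

In (a), the learner is given neither $\Sigma$, nor its rank, nor $\sigma$. Part (c) describes a complete loss of plasticity, since it applies even to a network initialized at the Kalman gain.

As $\rho\to1$, equation (2) gives $r(\lambda)\sim\sigma\sqrt{\kappa\lambda}$. If the teacher's head drifts over $k$ orthogonal features of equal norm, then $\mathcal L^{\rm sc}/\mathcal L^*\to\sqrt{d/k}$. Per-weight step sizes need not close this gap. If $\Sigma$ has constant diagonal, any one-layer rule that updates each weight from its own gradient history has mean squared error at least $\mathcal L^{\rm sc}$.

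The proof of (a) rests on two observations. The increment of $\log\det\Gamma_t$ measures the correlation of the current gradient with past gradients. The increment of $\operatorname{tr}(B\Gamma_t)$ measures utility weighted by a matrix $B$. The difference $\operatorname{tr}(B\Gamma_t)-\log\det\Gamma_t$ is bounded below, which yields a pathwise inequality for every $B\succ0$. Choosing $B=\Gamma^{*-1}$ turns that inequality into a bound on the distance to the Kalman filter.

**Takeaway 2.** Decay belongs on the layer that drifts. The other layer then learns the optimal allocation of plasticity across all directions.

## 4 Supervised Continual Learning

### 4.1 Label Permutations

Fix $\Theta\in\mathbb R^{K\times d}$ of rank $k\ge1$, with rows that add up to the zero vector. Let $\Theta_t=\Pi_t\Theta$, where $\Pi_t$ is a uniform permutation matrix that is redrawn with probability $1-\rho$ at each step. The learner is not told when this happens.

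**Theorem 4.1 (Separation under Label Permutations).** *Suppose $\kappa|\Theta|^2\le Kk\sigma^2$.*

- *Output-only decay with $\alpha=\rho$ has $\overline{\mathcal L}\le8\sigma|\Theta|\sqrt{\kappa Kk}$.*
- *Hidden-only decay with any fixed $\alpha$ has $\underline{\mathcal L}\ge(K-1)d\cdot r\big(|\Theta|^2/((K-1)d)\big)$.*
- *Uniform decay has $\underline{\mathcal L}\ge|\Theta|^2$.*

The second bound is asymptotic to $\sigma|\Theta|\sqrt{\kappa(K-1)d}$ for long tasks. The first does not involve the input dimension.

### 4.2 Correlated Inputs and Batch Size One

Let $m_t$ be the posterior mean of $\Theta_t$ given the entire past of the stationary stream.

**Theorem 4.2 (Optimality for Other Input Distributions).** *Assume head drift with $\Sigma\succ0$, and use output-only decay with $\alpha=\rho$.*

*(a) If $H_t=H\succ0$ and $H\Sigma+\Sigma H\succeq0$, then $\overline{\operatorname{Av}}\,h(m_t-F_t)=0$.*

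*(b) If each batch is one independent input, uniform on the sphere of radius $\sqrt d$, then*

$$\overline{\mathcal L}\le(1+o(1))\,\mathbb E|\Theta_t-m_t|^2\qquad\text{as }\rho\to1.$$

The condition in (a) holds whenever $H$ and $\Sigma$ commute. The comparison in (b) is with the exact, time-varying Kalman filter.

## 5 Unknown Drift Rates and Nonlinear Networks

We now add the outputs of finitely many blocks, $f_t=\sum_jW_t^j\Phi_t^jx_t^j$. Block $j$ uses output-only decay with its own factor $\alpha_j$, and $\Phi_1^j$ has full column rank. Blocks with scalar $\Phi^j$ describe a common architecture, in which a learned scale vector precedes a linear readout.

**Theorem 5.1 (Blockwise Tracking Bound).** *Train for $T$ steps with $\eta=T^{-1/3}$.*

*(a) Under head drift, give every block the same whitened inputs, and compute $g_t$ from $F_t=\sum_jW_t^j\Phi_t^j$. For every $\rho$,*

$$
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,h(\Theta_t-F_t)\le\mathcal L^*+8(\mathcal L^*+Kd\sigma^2)\min_j\sum_{i\ge1}(\rho^i-\alpha_j^i)^2.
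$$

*(b) Let the features $x_t^j$ and the differentiable convex losses $\ell_t\ge0$ be arbitrary. Update block $j$ with $g_t^j=-\nabla\ell_t(f_t)x_t^{j\top}$, and suppose that $|g_t^j|$ and $\ell_t(0)$ are bounded by a constant. For each fixed $\bar a>0$, uniformly over comparator sequences $U_t^j$,*

$$
\sum_{t=1}^T\Big[\ell_t(f_t)-\ell_t\Big(\sum_jU_t^jx_t^j\Big)\Big]\le\sum_j\inf_{0<a\le\bar a}\Big(\frac{aG_j}{2}+\frac{\mathcal P_j}{2a}\Big)+O(T^{2/3}\log T),
$$

*where $G_j=\sum_t|g_t^j|^2$ and $\mathcal P_j=|U_1^j|^2+(1-\alpha_j^2)^{-1}\sum_{t<T}|U_{t+1}^j-\alpha_jU_t^j|^2$.*

By (a), a fine grid of decay factors comes arbitrarily close to the Bayes error for all $\rho$ in a compact subset of $(0,1)$. In (b), the features may come from a deep network trained at the same time. That bound is a prediction-loss counterpart of Corollary 3.6 in Anonymous (2027), and the network attains its minimum over block gains without observing the drift costs.

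## 6 Conclusion

For two-layer linear networks with small learning rates, the placement of weight decay separates three levels of performance. The correct layer gives Bayes-optimal tracking, the other layer gives at best a tuned scalar step size, and uniform decay gives no useful tracking. The selective placements are ranked in the same way as in the label-permutation experiments of Anonymous (2027). The results suggest an explanation for such experiments: the layer left without intervention is the one that stores what has been learned about how the environment changes.

## A Notation and Setup

We write $\langle A,A'\rangle=\operatorname{tr}(A^\top A')$, $|A|_B^2=\langle A,AB\rangle$, and $\epsilon=\eta^2$. Positive constants $c,C$ may change between lines and never depend on $\eta$, $t$, or $T$. We always take $R\ge1$.

**Huber loss.** The function $h$ is convex and even, and its gradient $2\operatorname{clip}$ is 2-Lipschitz. Also,

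$$
\chi(A)|A|^2\le h(A)\le2\chi(A)|A|^2,\qquad |A|\le1+\chi(A)|A|^2.\tag{5}
$$

**Transposition.** When $H_t=I$, the matrix $y_t-\Theta_t$ has independent $\mathcal N(0,\sigma^2)$ entries. The map $(W,\Phi,\Theta,y)\mapsto(\Phi^\top,W^\top,\Theta^\top,y^\top)$ preserves the form of (1). It exchanges the two selective placements and the two kinds of drift.

**Kalman filter.** We use the following standard facts (Anderson & Moore, 1979). Assume head drift and $H_t=H\succ0$. Extend the stream to the infinite past, let $\mathcal F_t$ be generated by the data before step $t$, and put $m_t=\mathbb E[\Theta_t\mid\mathcal F_t]$. The rows of $\Theta_t-m_t$ are independent $\mathcal N(0,V)$ vectors, independent of $\mathcal F_t$. The innovation $n_t=y_t-m_tH$ is centered Gaussian and independent of $\mathcal F_t$, and

$$
m_{t+1}=\rho(m_t+n_t\Gamma^*),\qquad \Gamma^*=V(\sigma^2I+HV)^{-1},\qquad V=\rho^2\sigma^2\Gamma^*+(1-\rho^2)\Sigma.\tag{6}
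$$

Iterating the equation for $V$ converges to its unique positive semidefinite solution from any positive semidefinite start. For $H=I$, we have $V=r(\Sigma)$ and $K\operatorname{tr}V=\mathcal L^*$.

Convexity, symmetry, and smoothness of $h$ give, for every $\mathcal F_t$-measurable $F_t$,

$$
\mathbb E\,h(\Theta_t-m_t)\le\mathbb E\,h(\Theta_t-F_t)\le\mathbb E|\Theta_t-m_t|^2+\mathbb E\,h(m_t-F_t).\tag{7}
$$

**Anti-concentration.** Suppose that, conditionally on information that determines $A$, the matrix $N$ is Gaussian with any mean and with covariance at least $\sigma^2I$. Some unit linear functional of $NA$ then has standard deviation at least $\sigma\|A\|$. Hence

$$
\Pr(\|A\|>a)\le2\Pr(|NA|>\sigma a/2).\tag{8}
$$

The same holds for $AN$.

## B Full Proofs

### B.1 Proof of Proposition 3.1

In stationarity, $W_t=\eta s_t\Phi^\top$, where $s_{t+1}=\rho(s_t+g_t)$. Let $e_t=\Theta_t-F_t$. Then $g_t$ is $e_t$ plus fresh noise, and $e_{t+1}$ is $\rho(e_t-g_t\Gamma)$ plus a fresh drift increment. Thus $\Xi=\mathbb E[s_t^\top e_t]=\mathbb E[s_t^\top g_t]$ satisfies

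$$
\rho^{-2}\Xi=\mathbb E[(s_t+g_t)^\top(e_t-g_t\Gamma)]=\Xi-\Xi\Gamma+KV_\Gamma-K(V_\Gamma+\sigma^2I)\Gamma.
$$

Solving for $\Xi$ and using $\mathcal U=\eta\Phi\Xi\Phi^\top$ gives (3). Since $\Phi$ has full column rank, $\mathcal U=0$ exactly when $\Gamma=\Gamma^+$. In that case the stationary equation

$$V_\Gamma=\rho^2[(I-\Gamma)V_\Gamma(I-\Gamma)+\sigma^2\Gamma^2]+(1-\rho^2)\Sigma$$

reduces to (6), so $\Gamma=\Gamma^*$. Conversely, $\Gamma=\Gamma^*$ gives $V_\Gamma=V$ and $\Gamma^+=\Gamma^*$. □

### B.2 A Pathwise Inequality

In this subsection, $g_t$ is any sequence with $|g_t|\le R$, and the weights follow output-only decay. Define

$$\Gamma_t=\eta\Phi_t^\top\Phi_t,\qquad s_1=0,\qquad s_{t+1}=\alpha(s_t+g_t),\qquad D=\frac{2R}{1-\alpha}.$$

For $B,\Gamma\succ0$, Stein's loss is $\mathcal S_B(\Gamma)=\operatorname{tr}(B\Gamma)-\log\det(B\Gamma)-d\ge0$. For fixed $B$ and $\Phi_1$, we have $\mathcal S_B(\Gamma_1)=O(\log(1/\eta))$.

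**Lemma B.1.** *Suppose $W_1=0$ and $\epsilon D^2\le1$. Then $|F_t|\le D\operatorname{tr}\Gamma_t$, and there are matrices $A_t$ with $|A_t-I|\le\epsilon RD$ such that*

$$
F_{t+1}=\alpha(F_t+g_t\Gamma_t)A_t,\qquad\Gamma_{t+1}=A_t^\top\Gamma_tA_t.\tag{9}
$$

*For every $B\succ0$ and every $T$,*

$$
\operatorname{tr}(B\Gamma_{t+1})-\operatorname{tr}(B\Gamma_t)\le2\epsilon\langle g_t,F_tB\rangle+\epsilon^2R^2D\|B\||F_t|,\tag{10}
$$

$$
\sum_{t=1}^T\langle g_t,s_t-F_tB\rangle\le\frac{\mathcal S_B(\Gamma_1)}{2\epsilon}+\epsilon RD^3\sum_{t=1}^T(1+\|B\||F_t|).\tag{11}
$$

*Proof.* Define $\xi_1=0$, $A_t=I+\epsilon\xi_t^\top g_t$, and $\xi_{t+1}A_t^\top=\alpha(\xi_t+g_t)$. If $|\xi_t|\le D$, then $|A_t-I|\le\epsilon RD\le(1-\alpha)/2$. So $A_t$ is invertible and

$$|\xi_{t+1}|\le\frac{\alpha D+R}{(1+\alpha)/2}=D.$$

Induction in (1) gives $W_t=\eta\xi_t\Phi_t^\top$ and $\Phi_{t+1}=\Phi_tA_t$. This proves $F_t=\xi_t\Gamma_t$, $\Gamma_t\succ0$, and (9). Expanding,

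$$\Gamma_{t+1}=\Gamma_t+\epsilon(g_t^\top F_t+F_t^\top g_t)+\epsilon^2g_t^\top F_t\xi_t^\top g_t,$$

which gives (10).

Next, $\xi_{t+1}-s_{t+1}=\alpha(\xi_t-s_t)-\epsilon\xi_{t+1}g_t^\top\xi_t$, so $|\xi_t-s_t|\le\epsilon RD^2/(1-\alpha)=\epsilon D^3/2$. For $|E|\le1/2$, the power series of the logarithm gives $\log\det(I+E)\ge\operatorname{tr}E-|E|^2$. Apply this to $A_t$ and use $R\le D/2$ to obtain

$$
\langle g_t,s_t\rangle\le\frac{\log\det\Gamma_{t+1}-\log\det\Gamma_t}{2\epsilon}+\epsilon RD^3.
$$

Combine this with (10), sum over $t$, and use $\mathcal S_B(\Gamma_{T+1})\ge0$. □

**Lemma B.2.** *Let $W_1$ be arbitrary and fixed. For small $\eta$, there is a trajectory with the same $g_t$, with $\tilde W_1=0$ and $|\tilde\Phi_1-\Phi_1|\le C\eta R$, such that*

$$|F_t-\tilde F_t|+|\Gamma_t-\tilde\Gamma_t|\le C\Big(\frac{1+\alpha}{2}\Big)^t.$$

*Proof.* Keep $\xi_t$ and $A_t$ as above, and put $E_t=W_t-\eta\xi_t\Phi_t^\top$. Then

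$$\Phi_{t+1}=\Phi_tA_t+\eta E_t^\top g_t,\qquad E_{t+1}=(\alpha I-\epsilon\xi_{t+1}g_t^\top)E_t.$$

Thus $|E_t|\le C(\alpha+\epsilon RD)^t$. Define

$$\tilde\Phi_t=\Phi_t+\eta\sum_{i\ge t}E_i^\top g_i(A_t\cdots A_i)^{-1},\qquad\tilde W_t=\eta\xi_t\tilde\Phi_t^\top.$$

For small $\eta$ the series converges, $\tilde\Phi_{t+1}=\tilde\Phi_tA_t$, and $|\tilde\Phi_t-\Phi_t|\le C\eta R(\alpha+\epsilon RD)^t$. Both representations have norm at most $C(1+\epsilon RD)^t$. The claim follows from $F_t=\xi_t\Gamma_t+E_t\Phi_t$, $\tilde F_t=\xi_t\tilde\Gamma_t$, and $\epsilon RD\to0$. □

Lemma B.1 is pathwise, so it applies to this trajectory although $\tilde\Phi_1$ depends on the future. The discrepancies add at most $CR$ to (11) and to sums of (10). They vanish in the long-run uses of (9). We therefore omit them below.

### B.3 Comparison with a Reference Filter

Let $(\mathcal F_t)$ be a filtration for which the data before step $t$ are $\mathcal F_t$-measurable, and write $\mathbb E_t$ for conditional expectation. Suppose the $H_t$ are identically distributed and independent of $\mathcal F_t$, with mean $H$ and $\|H_t\|\le L$ for some $L\ge1$. Let $m_t$ and $u_t$ be adapted, and define $n_t$ and $v_t$ by

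$$n_t=y_t-m_tH_t,\qquad u_{t+1}=\alpha(u_t+v_t).$$

We assume that these four processes are jointly stationary, do not depend on $\eta$, and have all moments. We also assume that $n_t$ and $v_t$ have mean zero given $(\mathcal F_t,H_t)$, that $\mathbb E_te^{c|n_t|^2}\le C$, and that $\mathbb E_t|v_t|^2\le C$.

**Lemma B.3.** *Suppose $B\succ0$ and $\gamma>0$ satisfy, for every fixed $z$ and every $R$,*

$$
\mathbb E\big[\langle q,zB\rangle-\tfrac12|q|^2\big]\ge\gamma\,\chi(z)|z|_B^2,\qquad q=\operatorname{clip}(zH_t).\tag{12}
$$

*Put $z_t=m_t-F_t$ and $b_t=m_tB-u_t$. Under output-only decay,*

$$
\overline{\operatorname{Av}}\,\chi(z_t)|z_t|_B^2\le\gamma^{-2}\,\mathbb E|b_tH|^2_{B^{-1}}+\gamma^{-1}\,\mathbb E|n_t-v_t|^2.\tag{13}
$$

*If $b_t=0$ and $v_t=n_t$, then for small $\eta$ the expected average over the first $T$ steps is at most $C(\epsilon R^4+R/(\epsilon T))$.*

*Proof.* Since $\alpha<1$,

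$$|s_{t+1}-u_{t+1}|^2\le|s_t-u_t|^2+2\langle s_t-u_t,g_t-v_t\rangle+|g_t-v_t|^2.$$

Sum this, take expectations, and use $\mathbb E_tv_t=0$. We obtain

$$\sum_{t\le T}\mathbb E\big[\langle g_t,u_t-s_t\rangle-\tfrac12|g_t-v_t|^2\big]\le\tfrac12\mathbb E|u_1|^2.$$

Let $J_t=\langle g_t,z_tB-b_t\rangle-\frac12|g_t-v_t|^2$, and note that $z_tB-b_t=u_t-F_tB$. Adding (11) gives

$$
\sum_{t\le T}\mathbb EJ_t\le\frac{CR}{\epsilon}+C\epsilon R^4\sum_{t\le T}(1+\mathbb E|z_t|).\tag{14}
$$

These expectations are finite, because clipping bounds each $F_t$ deterministically. We now bound $\mathbb E_tJ_t$ from below, using $g_t=\operatorname{clip}(z_tH_t+n_t)$.

*Case 1: $|z_t|\le R/(2L)$.* Here $g_t$ differs from $z_tH_t+n_t$ by at most $|n_t|\mathbf 1\{|n_t|>R/2\}$. Removing the clipping therefore changes $\mathbb E_tJ_t$ by at most $C(1+|b_t|)e^{-cR^2}$. Without clipping, the conditional mean is

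$$
\langle z_tH,z_tB\rangle-\tfrac12\mathbb E_t|z_tH_t|^2-\langle z_t,b_tH\rangle-\tfrac12\mathbb E_t|n_t-v_t|^2.
$$

By (12) and Young's inequality, this is at least

$$\frac\gamma2|z_t|_B^2-\frac1{2\gamma}|b_tH|^2_{B^{-1}}-\frac12\mathbb E_t|n_t-v_t|^2.$$

*Case 2: $|z_t|>R/(2L)$.* Clipping is 1-Lipschitz, so $|g_t-\operatorname{clip}(z_tH_t)|\le|n_t|$. With (12) and $|g_t|\le R$, this gives

$$\mathbb E_tJ_t\ge\gamma\chi(z_t)|z_t|_B^2-C|z_t|-R|b_t|.$$

In this case $\chi(z_t)|z_t|_B^2\ge cR|z_t|\ge c'R^2$. For large $R$, the term $C|z_t|$ is at most a quarter of the first term. So is $R|b_t|$, unless $|b_t|$ exceeds a constant multiple of $R$, in which case $R|b_t|\le C|b_t|^3/R$. Hence

$$\mathbb E_tJ_t\ge\frac\gamma2\chi(z_t)|z_t|_B^2-\frac{C|b_t|^3}{R}.$$

Let $a_T=T^{-1}\sum_{t\le T}\mathbb E[\chi(z_t)|z_t|_B^2]$. Combining the two cases with (14) and (5),

$$
\Big(\frac\gamma2-C\epsilon R^4\Big)a_T\le\frac{\mathbb E|b_tH|^2_{B^{-1}}}{2\gamma}+\frac{\mathbb E|n_t-v_t|^2}{2}+C\Big(e^{-cR^2}+\frac{\mathbb E|b_t|^3}{R}+\epsilon R^4+\frac R{\epsilon T}\Big).
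$$

Both claims follow, since $e^{-cR^2}\le C\epsilon$. □

### B.4 Proof of Theorem 3.2

**Part (a).** By transposition, we may assume head drift. Take $m_t$ from (6), $v_t=n_t$, and $u_t=\sum_{i\ge1}\rho^in_{t-i}$, so that $m_t=u_t\Gamma^*$. For $\delta\in(0,1)$, set

$$B^{-1}=(1-\delta)\Gamma^*+\delta I.$$

Then $I\preceq B\preceq I/\delta$, and (12) holds with $\gamma=1/2$. Moreover, $b_t=-\delta u_t(I-\Gamma^*)B$, so $|b_t|^2_{B^{-1}}\le\delta|u_t|^2$. By (13) and (5),

$$\overline{\operatorname{Av}}\,h(z_t)\le8\delta\,\mathbb E|u_t|^2.$$

Letting $\delta\to0$ and applying (7) proves $\underline{\mathcal L}=\overline{\mathcal L}=\mathcal L^*$. If $\Sigma\succ0$, we may take $\delta=0$. Then $b_t=0$, and the last statement of Lemma B.3 gives (4).

For the gain, call $a_t$ *negligible* if $\overline{\operatorname{Av}}\,\mathbf 1\{|a_t|>\delta\}=0$ for every $\delta>0$. We have shown that $z_t$ is negligible, so clipping occurs on a vanishing fraction of steps. On the other steps, (6) and (9) give

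$$
(z_t+n_t)(\Gamma_t-\Gamma^*)=z_t(I-\Gamma^*)-\rho^{-1}z_{t+1}+\rho^{-1}F_{t+1}(A_t^{-1}-I).
$$

Every term on the right is negligible. By (8), so is $\Gamma_t-\Gamma^*$.

**Preparation for the lower bounds.** Suppose $\underline{\mathcal L}<\mathcal L'<\infty$. There is a sequence $\eta\to0$ and, for each $\eta$, an arbitrarily large horizon $T\ge1/\eta$ with average error below $\mathcal L'$. Let $\tau$ be independent and uniform on $\{1,\dots,T\}$.

By (5), $\mathbb E|F_\tau|\le C$. For fixed $l$, the laws of $\tau$ and $\tau+l$ differ by at most $l/T$ in total variation. Thus $F_{\tau+l}$ is tight, and the probability of clipping at step $\tau+l$ tends to zero. Truncating the loss at a fixed level and then raising that level shows that

$$
\mathbb E|e|^2\le\mathcal L'\quad\text{for every weak limit }e\text{ of }\Theta_{\tau+l}-F_{\tau+l}.\tag{15}
$$

The observation noise from step $\tau$ onward and the subsequent drift increments are independent of $(\Theta_\tau,W_\tau,\Phi_\tau)$.

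**Part (b).** By transposition, assume output-only decay and representation drift. By (9), $g_\tau\Gamma_\tau=\alpha^{-1}F_{\tau+1}A_\tau^{-1}-F_\tau$ is tight. By (8), $\Gamma_\tau$ is tight.

Pass to a subsequence along which $(\Theta_\tau,F_\tau,\Gamma_\tau)$ converges in law to $(\Theta^{(0)},F^{(0)},\Gamma)$. Since $A_t\to I$ uniformly, the next $l$ steps converge in law to

$$F^{(j+1)}=\alpha\big(F^{(j)}+(y^{(j)}-F^{(j)})\Gamma\big).$$

Condition on the initial triple. Then $F^{(l)}$ is a constant plus $\sum_{j<l}y^{(j)}C_j$, for fixed $d\times d$ matrices $C_j$.

Each drift increment has the form $\sqrt{1-\rho^2}\,\Sigma^{1/2}Z$ with $Z$ standard Gaussian, and it enters the error multiplied on the right by a fixed matrix $A$. Since $\mathbb E|\Sigma^{1/2}ZA|^2=\operatorname{tr}(\Sigma)|A|^2$, the total conditional variance of $\Theta^{(l)}-F^{(l)}$ is unchanged if we replace $\Sigma$ by $\bar\lambda I$ and keep the $C_j$.

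In that isotropic model, the variance is at least the posterior variance of $\Theta^{(l)}$ given $\Theta^{(0)},y^{(0)},\dots,y^{(l-1)}$. This equals $Kd\,r_l$, where $r_l$ is the $l$th iterate of the right side of (2), started at zero with $\lambda=\bar\lambda$. By (15), $\mathcal L'\ge Kd\,r_l$. Since $r_l\to r(\bar\lambda)$, part (b) follows.

**Part (c).** Write $\alpha$ for the common decay factor. We suppress $t$ and use primes for step $t+1$. Define

$$P=\Phi^\top\Phi,\quad Q=WW^\top,\quad M=\Phi\Phi^\top-W^\top W,\quad\omega^2=|gP|^2+|Qg|^2,$$

and let $S^2=|P|^2+|Q|^2=|M|^2+2|F|^2$. Expanding (1) gives

$$
F'=\alpha^2\big(F+\eta(gP+Qg)+\eta^2gF^\top g\big),\qquad M'=\alpha^2(M+\eta^2\Delta),\tag{16}
$$

where $\Delta=W^\top gg^\top W-\Phi g^\top g\Phi^\top$. Direct multiplication gives

$$\langle M,\Delta\rangle=|F^\top g|^2+|gF^\top|^2-\omega^2.$$

Since $\Delta$ is a difference of positive semidefinite matrices, $|\Delta|^2\le|g^\top Qg|^2+|gPg^\top|^2\le R^2\omega^2\le R^4S^2$. For $\eta R\le1$, it follows that

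$$|M'|^2\le|M|^2+\eta^2(4R^2|F|^2-\omega^2),\qquad|M'|\le|M|+\eta^2R^2S.$$

Put $\mu=(\eta^{-1}+|M|^2)^{1/2}$. Use the first inequality when $|F|\le\mu$. Use the second when $|F|>\mu$, in which case $S\le2|F|$. In both cases,

$$
\log\mu'^2-\log\mu^2\le\eta^2\Big(4R^2\sqrt\eta\,|F|-\mathbf 1\{|F|\le\mu\}\frac{\omega^2}{\mu^2}\Big).
$$

Choose $T$ so large that $\log\mu_1^2\le\eta^3T$. Summing and using $\mu\ge1$,

$$\mathbb E\Big[\mathbf 1\{|F_\tau|\le\mu_\tau\}\frac{\omega_\tau^2}{\mu_\tau^2}\Big]\le CR^2\sqrt\eta+\eta\longrightarrow0.$$

Hence $\omega_\tau/\mu_\tau\to0$ in probability. Applying (8) to $P_\tau/\mu_\tau$ and $Q_\tau/\mu_\tau$ gives $S_\tau/\mu_\tau\to0$. Since $\mu^2\le\eta^{-1}+S^2$, we conclude that $\sqrt\eta\,S_\tau\to0$ in probability.

The quantity $|W|+|\Phi|$ grows by at most a factor $1+\eta R$ per step. Its square is comparable to $S$, with constants depending only on $K$ and $d$. So (16) gives $F_{\tau+l}-\alpha^{2l}F_\tau\to0$ in probability for every fixed $l$. In any weak limit, the prediction is therefore independent of the last $l$ drift increments. By (15), $\mathcal L'\ge(1-\rho^{2l})\mathcal L^0$. Let $l\to\infty$. □

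### B.5 Proof of Theorem 4.1

**Upper bound.** Include $\Theta_t$ in $\mathcal F_t$ and take $m_t=\Theta_t$, so that $n_t$ is the observation noise. Since the rows of $\Theta$ add up to zero, $\mathbb E_t\Theta_{t+1}=\rho\Theta_t$. Let $\Lambda$ be the orthogonal projector onto the row space of $\Theta$. Put $\beta=\sigma\sqrt{Kk/\kappa}/|\Theta|\ge1$, take $0<\delta\le1/\beta$, and set

$$B=\beta\Lambda+\delta^{-1}(I-\Lambda),\qquad u_t=\beta\Theta_t+\sum_{i\ge1}\rho^in_{t-i}(I-\Lambda).$$

Then $v_t=\beta(\rho^{-1}\Theta_{t+1}-\Theta_t)+n_t(I-\Lambda)$ is conditionally centered, and

$$\mathbb E|n_t-v_t|^2=Kk\sigma^2+\beta^2\kappa|\Theta|^2=2Kk\sigma^2,\qquad\mathbb E|b_t|^2_{B^{-1}}=O(\delta).$$

Lemma B.3 applies with $\gamma=1/2$. Since $B\succeq\beta I$, equations (13) and (5) give $\overline{\mathcal L}\le8Kk\sigma^2/\beta+O(\delta)$. Let $\delta\to0$.

**Lower bounds.** The tightness arguments in Appendix B.4 use Gaussianity only for the observation noise, so they apply here. For uniform decay, the limiting prediction is determined by the initial state. The conditional variance of $\Theta^{(l)}$ is $(1-\rho^{2l})|\Theta|^2$, which gives the third claim.

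For hidden-only decay, the limiting predictor is affine in the observations, with coefficient matrices acting on the left. With probability $1-\rho^l$, a redraw occurs within $l$ steps. Condition on the first redraw time and on everything before it. From then on the teacher is centered and stationary, with

$$\mathbb E[\Theta^{(i)}\Theta^{(j)\top}]=\rho^{|i-j|}\frac{|\Theta|^2}{K-1}\Big(I-\frac{\mathbf 1\mathbf 1^\top}K\Big).$$

The error variance of a predictor with left coefficients depends on the teacher only through these moments. Gaussian representation drift with $\Sigma=\frac{|\Theta|^2}{(K-1)d}(I-\mathbf 1\mathbf 1^\top/K)$ has the same moments, and its Bayes error is the claimed bound. Apply (15) and let $l\to\infty$. □

### B.6 Proof of Theorem 4.2

**Part (a).** The set of $A\succ0$ with $HA+AH\succeq0$ contains $H$ and $\Sigma$. It is closed under sums, positive multiples, and inverses. It is therefore preserved by the Riccati map

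$$V\mapsto\rho^2(V^{-1}+H/\sigma^2)^{-1}+(1-\rho^2)\Sigma.$$

Iterating from $\Sigma$ shows that the set contains the solution $V\succ0$ of (6), and hence $V^{-1}$.

Take $B=\Gamma^{*-1}=H+\sigma^2V^{-1}$. Then $\langle zH,zB\rangle\ge|zH|^2$. The left side of (12) is thus at least $\frac12\chi(zH)|zH|^2$, which is at least $\gamma\chi(z)|z|_B^2$ for some $\gamma>0$. Lemma B.3 with $u_t=m_tB$ and $v_t=n_t$ gives the claim.

**Part (b).** Now $H_t=x_tx_t^\top$, $H=I$, and $L=d$. Take $B=\sigma(\kappa\Sigma)^{-1/2}$, with $\rho$ close enough to one that $B\succeq dI$.

We first check (12). Let $\Omega=\mathbb E[\chi(zH_t)H_t]$. We have $\Omega\succeq\chi(z)I/d$. By sign symmetry, $\Omega$ is diagonal in an eigenbasis of $z^\top z$, so $\Omega z^\top z$ is symmetric and dominates $\chi(z)z^\top z/d$. Moreover,

$$\mathbb E\langle q,zB\rangle=\operatorname{tr}(\Omega z^\top zB),\qquad\mathbb E|q|^2\le d\operatorname{tr}(\Omega z^\top z)\le\operatorname{tr}(\Omega z^\top zB).$$

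So (12) holds with $\gamma=1/(2d)$.

Given the past, the rows of $\Theta_t$ are independent Gaussians with a common random covariance $V_t$, where $(1-\rho^2)\Sigma\preceq V_t\preceq\Sigma$. In particular, (7) still holds. The Kalman recursion is

$$m_{t+1}=\rho(m_t+\zeta_t),\qquad\zeta_t=\frac{n_tV_t}{\sigma^2+x_t^\top V_tx_t},\qquad n_t=(Y_t-m_tx_t)x_t^\top.$$

Given the past and $x_t$, the entries of $Y_t-m_tx_t$ are independent $\mathcal N(0,\sigma^2+x_t^\top V_tx_t)$ variables.

Take $u_t=m_tB$, so that $b_t=0$ and $v_t=\zeta_tB$. Stationarity gives $\mathbb E[\zeta_t^\top\zeta_t]=\kappa\,\mathbb E[m_t^\top m_t]\preceq\kappa K\Sigma$. With $\bar V=\mathbb EV_t$,

$$\mathbb E|v_t|^2\le Kd\sigma^2,\qquad\mathbb E\langle n_t,v_t\rangle=K\operatorname{tr}(\bar VB),\qquad\mathbb E|n_t|^2=Kd(\sigma^2+\operatorname{tr}\bar V).$$

Therefore

$$\mathbb E|n_t-v_t|^2\le K\big[2d\sigma^2-\operatorname{tr}(\bar V(2B-dI))\big].\tag{17}$$

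The map $\mathcal T(A)=(\rho^2A^{-1}+(1-\rho^2)\Sigma)^{-1}$ is a parallel sum, so it is monotone and concave in the semidefinite order (Anderson & Duffin, 1969). We have $V_{t+1}^{-1}=\mathcal T(V_t^{-1}+H_t/\sigma^2)$. By Jensen's inequality, $A=\mathbb E[V_t^{-1}]$ satisfies $A\preceq\mathcal T(A+I/\sigma^2)$. Iterating gives $A\preceq r(\Sigma)^{-1}$, and so $\bar V\succeq A^{-1}\succeq r(\Sigma)$.

As $\rho\to1$, we have $r(\Sigma)\to0$ and $r(\Sigma)B\to\sigma^2I$. Thus (17) gives $\mathbb E|n_t-v_t|^2\to0$. By (13) and (5),

$$\overline{\operatorname{Av}}\,h(z_t)\le4d\,\|B^{-1}\|\,\mathbb E|n_t-v_t|^2=o(\sqrt\kappa).$$

The Bayes error is $K\operatorname{tr}\bar V\ge K\operatorname{tr}r(\Sigma)$, and the latter is of order $\sqrt\kappa$. Equation (7) completes the proof. □

### B.7 Proof of Theorem 5.1

Here $\epsilon=T^{-2/3}$. In (b), let $R\ge1$ be a constant bound on $|g_t^j|$. Define $D$ using the largest $\alpha_j$, and put $F_t^j=W_t^j\Phi_t^j$ and $N_t=\sum_j\operatorname{tr}\Gamma_t^j$. By Lemma B.1,

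$$\sum_j|F_t^j|\le DN_t,\qquad N_{t+1}\le(1+\epsilon^2R^2D^2)N_t+2\epsilon\sum_j\langle g_t^j,F_t^j\rangle.$$

In (a), the last sum is $\langle g_t,F_t\rangle\le|y_t|^2/4$. In (b), convexity bounds it by $\ell_t(0)-\ell_t(f_t)\le C$. Since $\epsilon^2R^2D^2T\to0$, we get $N_t\le CT^{1/3}$ for $t\le T$, in expectation in (a) and pathwise in (b). The summed remainders in (11), and in (10) divided by $2\epsilon$, are therefore $O(R^5T^{2/3})$.

**Part (a).** Fix $j$, and take $B$ as in Theorem 3.2(a). Apply (11) to block $j$. For each other block, sum (10) and use $\operatorname{tr}(B\Gamma_{T+1})\ge0$. Adding the results gives

$$\sum_{t\le T}\mathbb E\langle g_t,s_t^j-F_tB\rangle\le o(T).$$

The proof of Lemma B.3 uses the weight dynamics only through this sum. So (13) holds for the average over $T$ steps as $T\to\infty$.

Write $u_t^{[a]}=\sum_{i\ge1}a^in_{t-i}$, and take $u_t=u_t^{[\alpha_j]}$ and $v_t=n_t$. Then

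$$|b_t|_{B^{-1}}\le\sqrt\delta\,|u_t^{[\rho]}|+|u_t^{[\rho]}-u_t^{[\alpha_j]}|.$$

The innovations are independent with $\mathbb E|n_t|^2=\mathcal L^*+Kd\sigma^2$. Let $\delta\to0$ and apply (5) and (7).

**Part (b).** By convexity, the regret is at most $\sum_j\sum_t\langle g_t^j,U_t^j-F_t^j\rangle$. Fix a block and drop its index. Multiplying (11) with $B=I/a$ by $a$ gives, uniformly for $0<a\le\bar a$,

$$\sum_t\langle g_t,as_t-F_t\rangle\le CT^{2/3}\log T.$$

The matrix $(\alpha^{|t-t'|})_{t,t'\le T}$ is the covariance of a stationary AR(1) process. Its quadratic form at $(g_t)$ is $G+2\sum_t\langle g_t,s_t\rangle$, and the quadratic form of its inverse at $(U_t)$ is $\mathcal P$. Young's inequality gives

$$\sum_t\langle g_t,U_t-as_t\rangle\le\frac{aG}2+\frac{\mathcal P}{2a}.$$

Add the last two displays, optimize over $a$, and sum over blocks. □

## C Extended Related Work

### C.1 Plasticity loss and step-size adaptation

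Joudaki et al. (2026) identify invariant manifolds that trap gradient methods, and Wang et al. (2026) bound one-step trainability. Neither compares long-run error with the Bayes optimum.

Sutton (1992) adapts step sizes by meta-gradients, Degris et al. (2024) advocate this approach for continual learning, and Ramesh et al. (2026) adapt weight decay. Dedicated algorithms can also learn a Kalman filter (Mehra, 1970), with logarithmic regret for time-invariant systems (Tsiamis & Pappas, 2023). That rate is better than the rate in (4). Our contribution is that ordinary network training reaches the same limit, and that placement decides whether it does.

### C.2 Representations as preconditioners

Arora et al. (2018) observed that depth acts as a preconditioner. Collins et al. (2022) and Yüksel et al. (2024) show that episodic meta-learning recovers a shared linear representation. The latter also identify the limiting Gram matrix for first-order ANIL, and leave general task covariances open because of noncommuting terms. Our algorithm and setting differ from theirs. The trace and log-determinant identities in Lemma B.1 require no commutation between the weights and the covariance.

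### C.3 Proof techniques

The comparison of two leaky sums in Lemma B.3 follows the positive-real arguments of Ljung (1977) and Solo (1979). Treating accumulated utility as wealth that sets the step size comes from coin betting (Orabona & Pál, 2016). The final step of Theorem 5.1(b) uses the kernel view of dynamic regret (Jacobsen et al., 2025). The imbalance $M$ is conserved by gradient flow (Du et al., 2018), and Ziyin et al. (2024) study its motion under gradient noise.

## D Scope and Limitations

The optimality and separation theorems concern two-layer linear networks, regression with Gaussian observation noise, and small learning rates. Theorem 3.2(c) does not exclude useful tracking by uniform decay at a larger, tuned learning rate. For nonlinear networks, Theorem 5.1(b) compares with readouts of the features actually produced and does not guarantee that those features are good.

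We do not analyze UPGD's nonlinear gate or its injected noise, and we report no experiments. In particular, full gating need not shrink all layers equally, so Theorem 3.2(c) makes no prediction about it.

Two questions remain open within our model. One is the best placement when both layers drift. The other is whether the condition $H\Sigma+\Sigma H\succeq0$ can be removed without whitening the inputs.
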